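# A Scaling Theorem for Approximately Counting Integer Points of Systems with Small Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate counting of the integer solutions of $Ax=b$, $l\le x\le u$, when $b$, $l$ and $u$ are written in binary. Suppose that $A$ has $n$ columns and that the entries of its circuits are at most $\kappa$ in absolute value. We show that the number of solutions can be estimated to within $e^{\pm\epsilon}$ from $poly(n,\kappa,\epsilon^{-1})$ approximate counts of the solutions in boxes of side $poly(n,\kappa,\epsilon^{-1})$. Hence, for every class of matrices with polynomially bounded circuits, including the totally unimodular matrices, a pseudopolynomial approximation scheme yields a fully polynomial randomized approximation scheme (*fpras*).

It follows that such a class has an fpras if its entries are polynomially bounded and its branch-width is constant. It also follows that counting the solutions of bounded difference constraints with binary data is equivalent to #BIS. The proof shows that the solution set becomes nearly log-concave when it is blurred at a polynomial scale. A related argument, combined with the recent fpras for integer flows, gives an fpras for multiway contingency tables with arbitrary one-way margins, when the number of dimensions and all but two of the side lengths are constant.

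## 1 Introduction

Given an integer matrix $A$ with $n$ columns, and integer vectors $b$, $l$ and $u$, let

$$\Omega(A,b,l,u)=\{x\in\mathbb{Z}^n : Ax=b,\ l\le x\le u\}.$$

Contingency tables with given row and column sums form a set of this kind. So do integer flows, order-preserving maps from a poset to an interval, and schedules that obey a list of minimum and maximum delays. Our subject is the problem of approximating $|\Omega(A,b,l,u)|$.

The problem has two sources of difficulty. One is the combinatorial structure of $A$. The other is the size of the numbers, since a variable may range over exponentially many values. An algorithm whose running time is polynomial in the ranges $u_i-l_i$ is called *pseudopolynomial*, and it deals with the first difficulty only. The second can be serious. Tables with two rows are counted exactly in pseudopolynomial time by dynamic programming, yet Dyer, Kannan and Mount [14] showed that exact counting is #P-complete when the margins are written in binary.

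In this paper we show that the second difficulty disappears for approximate counting, provided that the circuits of $A$ have polynomially bounded entries. (A circuit is a primitive integer vector of minimal support in the kernel of $A$.) The proviso holds for totally unimodular matrices, and whenever the subdeterminants are polynomially bounded. Our algorithm estimates $|\Omega|$ by asking for approximate counts in small *windows*, that is, in boxes of polynomial side. Neither the number of windows nor their size depends on $b$, $l$ or $u$. The windows may be counted by any method.

For optimization, results of this type are classical. Cook, Gerards, Schrijver and Tardos [6] proved that integer and fractional optima are close when the subdeterminants are small. Hochbaum and Shanthikumar [19] used such proximity to reduce separable convex minimization to a sequence of problems on small boxes. These methods look for one box containing an optimum. In counting, every small box may hold an exponentially small share of the solutions, and we have to control how the share varies from box to box.

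We next describe earlier work on counting with large numbers.

Geometric methods apply when the polytope is wide in every direction. This is the approach of Dyer, Kannan and Mount [14] for tables with large margins, and of Kannan and Vempala [22] for general polytopes. The hard instances mix small and large ranges, with no gap between them, and they have been treated one family at a time.

Dyer and Greenhill [13] handled tables with two rows. Cryan and Dyer [7] gave an fpras for a constant number of rows, and Dyer [11] gave a faster one. Cryan, Dyer, Goldberg, Jerrum and Martin [8] proved that the $2\times2$ heat-bath chain mixes rapidly in the same setting. Their paper is our starting point. Much of its effort goes into splitting table entries into quotients and remainders, so that the bounds depend on the logarithm of the table sum and not on the table sum itself. Cryan, Dyer and Randall [9] needed a further argument to allow cell bounds with a constant number of rows.

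Two recent preprints of OpenAI remove the restriction on the number of rows. They give an exact sampler for ordinary tables [26], and an fpras for cell-bounded tables and integer flows with binary data [25]. The latter separates small from large cells and relies on Lorentzian inequalities satisfied by flows. Chen and Liu [4] derive schemes for weighted tables and flows from an fpras for the common bases of two matroids.

Less is known for general totally unimodular systems. Leake and Mohammadi Yekta [24] approximate the count within an explicit factor that depends on the dimensions and the right-hand side. Guo and Jerrum [17] showed that counting the vertices of $0/1$ polytopes defined by transposes of network matrices is equivalent to #BIS, the problem of counting independent sets in bipartite graphs. An fpras for all totally unimodular systems would therefore give one for #BIS, which is why our main result takes the form of a reduction.

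Our proof does not divide the variables into small and large ones. We replace each solution by a bump of polynomial width and add up the bumps. The resulting function can be evaluated by counting in windows, and its integral is a known multiple of $|\Omega|$. The main point is that it is nearly log-concave, however irregular $\Omega$ may be at the unit scale. It can therefore be integrated by a rapidly mixing Markov chain.

The reduction is Theorem 9, proved in Sections 4 and 5. Section 6 draws three consequences.

* For every class of matrices with polynomially bounded circuits, the binary and unary approximate counting problems are equivalent.
* If the entries are also polynomially bounded and the branch-width is constant, then there is an fpras. This includes the constant-row counting results of [7, 8, 9].
* Counting the solutions of bounded difference constraints with binary data is equivalent to #BIS.

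Section 6 also shows that the condition on circuits cannot be dropped unless NP = RP. In Section 7 we apply the log-concavity argument to multiway tables. Using the fpras for flows from [25], Theorem 17 gives an fpras for tables with arbitrary one-way margins, two unbounded sides, and a constant number of further sides of constant length. We have not tried to optimize any of the polynomials.

## 2 Definitions

Throughout, $\|\cdot\|$ is the maximum norm and $Q=[-1,1]^n$. Logarithms without a subscript are natural, and $n\ge2$. We abbreviate $\Omega(A,b,l,u)$ to $\Omega$ and write

$$P=\{x\in\mathbb{R}^n : Ax=b,\ l\le x\le u\}.$$

**Definition 1** *A* circuit *of $A$ is a nonzero integer vector $g$ with $Ag=0$ whose entries have greatest common divisor 1, and whose support is minimal among the nonzero vectors of the kernel. We write $\kappa(A)$ for the maximum of $\|g\|$ over all circuits, with $\kappa(A)=1$ if there are none.*

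By Cramer's rule, $\kappa(A)$ is at most the largest absolute value of a subdeterminant of $A$ (counting the empty determinant as 1). In particular, $\kappa(A)=1$ when $A$ is totally unimodular. Systems of inequalities are brought into our form by adding slack variables.

We say that $\widehat Z$ estimates $Z$ *to within $e^{\pm\epsilon}$* if $e^{-\epsilon}Z\le\widehat Z\le e^{\epsilon}Z$. An fpras produces such an estimate with probability at least $3/4$, in time polynomial in the input length and $\epsilon^{-1}$. The failure probability can be reduced to $\delta$ by taking the median of $O(\log\delta^{-1})$ runs.

**Definition 2** *A* window *is a set $\Omega(A,b,l',u')$, where $l'$ and $u'$ are integer vectors with $l\le l'\le u'\le u$. Its* width *is $\|u'-l'\|$. A* window oracle *receives $l'$, $u'$ and an accuracy $\delta$. With probability at least $3/4$, independently of other calls, it estimates the size of the window to within $e^{\pm\delta}$.*

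Equivalence of counting problems always refers to the approximation-preserving reductions of Dyer, Goldberg, Greenhill and Jerrum [12]. These are randomized polynomial-time reductions whose oracle calls have inverse-polynomial accuracy.

## 3 Background

This section collects the tools that we need. The first four are quoted from the literature.

**Theorem 3 (Rockafellar [29])** *Every real vector $v$ with $Av=0$ can be written as $\sum_{j=1}^t\lambda_jg_j$, where $t\le n$, each $\lambda_j\ge0$, and each $g_j$ is a circuit whose nonzero entries have the same signs as the corresponding entries of $v$.*

Note that if $0\le\mu_j\le\lambda_j$ for all $j$, then $\sum_j\mu_jg_j$ lies between $0$ and $v$ in every coordinate.

**Theorem 4 (Prékopa [28])** *Let $f_1,f_2,f_3:\mathbb{R}\to[0,\infty)$ be integrable. If $f_1(r)f_2(r')\le f_3((r+r')/2)^2$ for all $r,r'$, then $\int f_1\int f_2\le(\int f_3)^2$.*

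**Theorem 5 (Grötschel, Lovász and Schrijver [16, Section 4.6])** *Let $K\subset\mathbb{R}^n$ be a full-dimensional polytope, given as the projection of an explicit rational polyhedron. In polynomial time one can find an invertible rational affine map $T$ with $T(Q)\subseteq K\subseteq T(4n^3Q)$.*

This is the usual ellipsoidal rounding, with the balls replaced by cubes.

**Theorem 6 (Applegate and Kannan [3])** *Let $\mu$ be a measure with a positive continuous log-concave density on a convex body of Euclidean diameter $d$. Suppose that a piecewise linear surface divides the body into two parts $S$ and $S'$. Then the integral of the density over the surface is at least $d^{-1}\min\{\mu(S),\mu(S')\}$.*

We will combine Theorem 6 with the conductance bound of Sinclair and Jerrum [30]. A lazy reversible Markov chain with conductance $\Phi$ and least stationary probability $\pi_{\min}$ is within variation distance $\delta$ of stationarity after $O(\Phi^{-2}\log(1/(\delta\pi_{\min})))$ steps.

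The next tool belongs to the family of the four functions theorem of Ahlswede and Daykin [1] and the discrete Brunn–Minkowski inequality of Klartag and Lehec [23]. Halikias, Klartag and Slomka [18] proved such inequalities for translation-equivariant operations that satisfy a monotonicity or exclusion condition. We have no such condition available, so we give a proof that does without it. Like theirs, it groups pairs of points by their sum. We use the inequality only as a tool and make no claim of priority for it.

**Lemma 7** *Let $h:\mathbb{Z}^n\to\mathbb{Z}^n$ be any map. For finite $S,T\subset\mathbb{Z}^n$, let*

$$S*T=\{x+h(y-x):x\in S,\ y\in T\},\qquad S\circ T=\{y-h(y-x):x\in S,\ y\in T\}.$$

*Then $|S|\,|T|\le|S*T|\,|S\circ T|$.*

**Proof:** We use induction on $|S|+|T|$, and may assume that both sets are nonempty. For $v\in\mathbb{Z}^n$, put $S_v=S\cap(v-T)$ and $T_v=v-S_v\subseteq T$. Then $\sum_v|S_v|=|S|\,|T|$.

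The map $(x,y)\mapsto(v-y,v-x)$ permutes $S_v\times T_v$ and preserves the difference $y-x$. Since $(v-x)-h(y-x)=v-(x+h(y-x))$, we have

$$S_v\circ T_v=v-(S_v*T_v).$$

Let $z_v$ be the common size of $S_v*T_v$ and $S_v\circ T_v$. Each element of $S_v*T_v$ gives a different pair in $(S*T)\times(S\circ T)$ with sum $v$. Therefore

$$|S|\,|T|-|S*T|\,|S\circ T|\ \le\ \sum_v(|S_v|-z_v).\tag{1}$$

If $(S_v,T_v)\ne(S,T)$, induction gives $|S_v|^2\le z_v^2$, so the term for $v$ is not positive. We are done unless $(S_v,T_v)=(S,T)$ for some $v$.

There is at most one such $v$, because the equation $T=v-S$ determines it. For this $v$, write $s=|S|=|T|$ and $z=z_v=|S*T|=|S\circ T|$. Then (1) gives $s^2-z^2\le s-z$, that is, $(s-z)(s+z-1)\le0$. Since $s,z\ge1$, it follows that $s\le z$. $\square$

Finally, we need the stability of convexity, which goes back to Hyers and Ulam [20]. The logarithmic dependence on the dimension is due to Cholewa [5]. We include the short proof of the form that we use.

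**Lemma 8** *Let $V$ be a real function on a convex subset of $\mathbb{R}^n$, bounded on every segment. Suppose that $V((y+y')/2)\le(V(y)+V(y'))/2+a$ for all $y,y'$. Then there is a convex function $V_0$ with*

$$V_0\le V\le V_0+2a\lceil\log_2(n+2)\rceil.$$

**Proof:** Parametrize a segment by $[0,1]$. Let $\phi$ be $V$ minus the affine function that agrees with $V$ at the endpoints, and let $s=\sup\phi$. For $t\le1/2$ we have $\phi(t)\le(\phi(0)+\phi(2t))/2+a\le s/2+a$, and symmetrically for $t\ge1/2$. Hence $s\le2a$.

So Jensen's inequality holds for any two points with error at most $2a$. By repeated halving, it holds for up to $2^j$ points with error at most $2aj$.

Let $V_0(y)$ be the infimum of the heights above $y$ of the convex hull of the graph of $V$. This function is convex and at most $V$. By Carathéodory's theorem, each point of the hull is a convex combination of $n+2$ points of the graph, which gives the upper bound on $V$. $\square$

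## 4 Analysis of the smoothed count

This section and the next are devoted to our main theorem.

**Theorem 9** *There is a randomized algorithm that takes $(A,b,l,u)$, an integer $\kappa\ge\kappa(A)$ and $\epsilon\in(0,1)$, uses a window oracle, and estimates $|\Omega(A,b,l,u)|$ to within $e^{\pm\epsilon}$ with probability at least $3/4$. Every window that it submits has width*

$$O\big(\kappa n^2\epsilon^{-1}\log^2(n\kappa/\epsilon)\big).$$

*The number of oracle calls and the reciprocals of their accuracies are bounded by a polynomial in $n$, $\kappa$ and $\epsilon^{-1}$. The remaining work is polynomial in the input length, $\kappa$ and $\epsilon^{-1}$.*

We fix the parameters

$$\eta=\frac1{\lceil8/\epsilon\rceil},\qquad q=n\kappa,\qquad L=\frac{2q\lceil\log_2(n+2)\rceil}{\eta}.$$

Until Subsection 5.3 we assume that $\Omega$ is nonempty. The *smoothed count* is the function

$$G(y)=\sum_{x\in\Omega}e^{-\|x-y\|/L},\qquad y\in\mathbb{R}^n.$$

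In Subsection 4.1 we show how to move any two solutions close to their midpoint. In Subsection 4.2 we deduce that $G$ is nearly log-concave. In Subsection 4.3 we find a convex body that carries almost all of its integral.

### 4.1 Halving a difference

Both parts of the next lemma use the rounding argument of Cook et al. [6].

**Lemma 10** *(i) Every point of $P$ is within distance $q$ of a point of $\Omega$.*

*(ii) There is a map $h:\mathbb{Z}^n\to\mathbb{Z}^n$ such that, for all $x,x'\in\Omega$, the points $x+h(x'-x)$ and $x'-h(x'-x)$ belong to $\Omega$ and are within distance $q$ of $(x+x')/2$.*

**Proof:** (i) Let $p\in P$ and $x\in\Omega$, and write $p-x=\sum_j\lambda_jg_j$ as in Theorem 3. The integer point $x+\sum_j\lfloor\lambda_j\rfloor g_j$ satisfies the equations. It lies between $x$ and $p$ in every coordinate, so it satisfies the bounds. Its distance from $p$ is at most $\sum_j\|g_j\|\le q$.

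(ii) For each integer vector $v$ with $Av=0$, fix one decomposition $v=\sum_j\lambda_jg_j$ as in Theorem 3, and put

$$h(v)=\sum_j\lfloor\lambda_j/2\rfloor g_j.$$

For all other $v$, put $h(v)=0$. If $v=x'-x$, then $h(v)$ is an integer vector in the kernel that lies between $0$ and $v$ in every coordinate. So $x+h(v)$ and $x'-h(v)$ belong to $\Omega$. Each is at distance $\|h(v)-v/2\|\le q$ from the midpoint. $\square$

It matters that $h$ depends only on the difference of the two solutions, since this is what Lemma 7 requires. The algorithm never has to compute $h$.

### 4.2 Near log-concavity

For $y\in\mathbb{R}^n$ and $r\in\mathbb{R}$, let $\Omega_y(r)=\{x\in\Omega:\|x-y\|\le r\}$. If this set is nonempty, it is a window of width at most $2r$. Exchanging the sum and the integral shows that

$$G(y)=\frac1L\int_0^\infty|\Omega_y(r)|\,e^{-r/L}\,dr.\tag{2}$$

**Lemma 11** *There is a convex function $V_0$ on $\mathbb{R}^n$ with $V_0\le-\log G\le V_0+\eta$.*

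**Proof:** Fix $y,y'\in\mathbb{R}^n$ and let $\bar y$ be their midpoint. Apply Lemma 7 to $S=\Omega_y(r)$ and $T=\Omega_{y'}(r')$, with the map $h$ of Lemma 10.

The midpoint of a point of $S$ and a point of $T$ is within distance $(r+r')/2$ of $\bar y$. So both $S*T$ and $S\circ T$ are contained in $\Omega_{\bar y}((r+r')/2+q)$, and

$$|\Omega_y(r)|\,|\Omega_{y'}(r')|\ \le\ \Big|\Omega_{\bar y}\Big(\frac{r+r'}2+q\Big)\Big|^2.$$

Hence Theorem 4 applies to

$$f_1(r)=|\Omega_y(r)|e^{-r/L},\qquad f_2(r)=|\Omega_{y'}(r)|e^{-r/L},\qquad f_3(r)=|\Omega_{\bar y}(r+q)|e^{-r/L}.$$

By (2), the integrals of these functions over $\mathbb{R}$ are $LG(y)$, $LG(y')$ and $e^{q/L}LG(\bar y)$. Thus

$$G(y)G(y')\le e^{2q/L}G(\bar y)^2.$$

The continuous function $-\log G$ therefore satisfies the hypothesis of Lemma 8 with $a=q/L$. By the choice of $L$, the resulting error is $\eta$. $\square$

### 4.3 Locating the mass

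For every $\lambda\ge1$ and $y\in\mathbb{R}^n$,

$$\int_{\mathbb{R}^n}e^{-\|z\|/\lambda}\,dz=n!(2\lambda)^n,\qquad\sum_{x\in\mathbb{Z}^n}e^{-\|x-y\|/\lambda}\le2\,n!(2\lambda)^n.\tag{3}$$

The inequality follows from the identity, because each term is at most $e^{1/2}$ times the integral of $e^{-\|z-y\|/\lambda}$ over the unit cube centred at $x$. Writing $I=n!(2L)^n$, we obtain

$$\int_{\mathbb{R}^n}G=I\,|\Omega|,\qquad G\le2I.\tag{4}$$

Define

$$\rho=2L\big(n+\lceil\log(2/\eta)\rceil\big),\qquad K=P+\rho Q.$$

The polytope $K$ is full-dimensional even when $P$ is not. Every point outside $K$ is at distance more than $\rho$ from every solution. Also, by (3),

$$\int_{\|z\|>\rho}e^{-\|z\|/L}\,dz\ \le\ e^{-\rho/(2L)}\int_{\mathbb{R}^n}e^{-\|z\|/(2L)}\,dz\ =\ e^{-\rho/(2L)}2^nI\ \le\ \frac\eta2 I.$$

Since $1-\eta/2\ge e^{-\eta}$, it follows that

$$e^{-\eta}I\,|\Omega|\ \le\ \int_KG\ \le\ I\,|\Omega|.\tag{5}$$

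By Lemma 10(i), every point of $K$ is within distance $\rho+q$ of a solution. So $G\ge e^{-\rho/L-1}$ on $K$. Put $C=\lceil\log(2I)\rceil$ and $H=C+\rho/L+1$. Together with (4), this gives

$$0\le C-\log G\le H\quad\text{on }K.\tag{6}$$

Note that $H$ is an integer and $H=O(n\log(n\kappa/\epsilon))$. Thus the variation of $\log G$ over $K$ is bounded independently of $b$, $l$ and $u$.

## 5 Integrating the smoothed count

By (5), it suffices to estimate $\int_KG$. Subsection 5.1 gives the integration procedure, and Subsection 5.2 shows how the window oracle supplies the values of $G$.

### 5.1 The Markov chain

We follow the method of Applegate and Kannan [3]. We give the details because our integrand is only nearly log-concave and is only known approximately.

**Lemma 12** *Let $D$, $H$ and $\eta^{-1}$ be positive integers. Let $K'$ be a convex body with $Q\subseteq K'\subseteq DQ$, and let $\gamma(z)=\min\{s\ge0:z\in sK'\}$. Let $f:K'\to[0,H]$ be continuous, with $f_0\le f\le f_0+\eta$ for some convex $f_0:K'\to[0,H]$.*

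*Then $\int_{K'}e^{-f}$ can be estimated to within $e^{\pm5\eta}$, with probability at least $7/8$, using $poly(n,D,H,\eta^{-1})$ time and evaluations of $\gamma$ and $f$. Each evaluation of $f$ need only have additive error at most $\delta$ with probability at least $1-\delta$, where $\delta^{-1}=poly(n,D,H,\eta^{-1})$.*

**Proof:** **Step 1: We extend the integrand to a cube.** Put

$$\alpha=\frac{\eta}{4(n+H)},\qquad\beta=\frac H\alpha,\qquad\phi(z)=\beta(\gamma(z)-1+2\alpha).$$

Let $F=\max\{f,\phi\}$ on $K'$ and $F=\phi$ elsewhere. Define $F_0$ in the same way from $f_0$. Then $0\le F_0\le F\le F_0+\eta$.

Where $\gamma\ge1-\alpha$ we have $\phi\ge H$, and so $F_0=\phi$. In the interior of $K'$, the function $F_0$ is a maximum of two convex functions. Hence $F_0$ is locally convex everywhere, and therefore convex.

Since $Q\subseteq K'$, the function $\gamma$ is 1-Lipschitz, so $\phi$ is $\beta$-Lipschitz. For $z\in(1-\alpha)K'$ we have $z+\alpha Q\subseteq K'$. As $f_0$ is convex with values in $[0,H]$, it is $(H/\alpha)$-Lipschitz on $(1-\alpha)K'$. Thus $F_0$ is $\beta$-Lipschitz on $\mathbb{R}^n$.

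Let $J=\int_{K'}e^{-f_0}$. On $(1-2\alpha)K'$ we have $F_0=f_0$. By convexity, $f_0((1-2\alpha)z)\le f_0(z)+2\alpha H$ for $z\in K'$. Hence

$$\int_{DQ}e^{-F_0}\ \ge\ (1-2\alpha)^ne^{-2\alpha H}J\ \ge\ (1-\eta/2)J.$$

In the other direction, $\int_{K'}e^{-F_0}\le J$. Since $J\ge e^{-H}\mathrm{vol}(K')$, we also have

$$\int_{\mathbb{R}^n\setminus K'}e^{-F_0}=\mathrm{vol}(K')\,e^{-2H}\int_1^\infty ns^{n-1}e^{-\beta(s-1)}\,ds\ \le\ \frac{n}{\beta-n}\,J\ \le\ \frac\eta3J.$$

So $\int_{DQ}e^{-F_0}$ estimates $J$ to within $e^{\pm\eta}$. It therefore estimates $\int_{K'}e^{-f}$ to within $e^{\pm2\eta}$.

**Step 2: We pass to a grid.** Divide $DQ$ into $M^n$ cubical cells of side $\eta/\beta$, where $M=2D\beta/\eta$. On each cell, $F_0$ varies by at most $\eta$. Let $t=\beta D$, so that $0\le F\le t$ on $DQ$. For $0\le j\le t$, define

$$Z_j=\sum_ce^{-jF(c)/t},$$

where $c$ runs over the centres of the cells. By Step 1, $(\eta/\beta)^nZ_t$ estimates $\int_{K'}e^{-f}$ to within $e^{\pm4\eta}$.

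We know that $Z_0=M^n$. Let $\pi_j(c)=e^{-jF(c)/t}/Z_j$. The ratio $Z_{j+1}/Z_j$ is the expectation under $\pi_j$ of $e^{-F(c)/t}$, which lies in $[e^{-1},1]$. Polynomially many almost exact samples from each $\pi_j$ therefore give $Z_t$ to within $e^{\pm\eta/2}$, with probability at least $15/16$.

**Step 3: We sample from $\pi_j$.** We use the following Metropolis chain. With probability $1/2$ it stays at the current centre $c$. Otherwise it picks one of the $2n$ coordinate directions uniformly at random. If there is an adjacent centre $c'$ in that direction, it moves there with probability $\min\{1,\pi_j(c')/\pi_j(c)\}$.

The chain is reversible with respect to $\pi_j$. The values of $F$ at adjacent centres differ by at most $2\eta$, so every move between adjacent centres has probability $\Omega(1/n)$.

Rescale so that the cells are unit cubes. The whole cube then has Euclidean diameter $M\sqrt n$. On each closed cell, including its facets, the log-concave density $e^{-jF_0/t}$ is within a factor $e^2$ of the weight $e^{-jF(c)/t}$ of the centre. Applying Theorem 6 to a union of cells shows that the conductance is $\Omega(1/(Mn^{3/2}))$. Also $\pi_j(c)\ge M^{-n}e^{-t}$ for every $c$. So the chain mixes in time polynomial in $n$, $M$ and $t$.

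**Step 4: We allow for inexact values.** Let $\tau$ be the total number of steps and evaluations in the procedure above. This is polynomial in $n$, $D$, $H$ and $\eta^{-1}$. Take $\delta=\eta/(100\tau)$, and couple the actual run with a run that uses exact values of $f$.

Some evaluation fails with probability at most $\tau\delta$. If none fails, each acceptance probability changes by at most $2\delta$. So the two runs visit the same centres, with all evaluations accurate, except with probability at most $3\tau\delta<1/16$. In that case their estimates of $Z_t$ agree to within $e^{\pm\delta}$. The total error is at most $4\eta+\eta/2+\delta\le5\eta$. $\square$

### 5.2 Evaluating the smoothed count

Let $y\in K$ be rational, and let $0<\delta<1$. Put

$$R=2L\big(H+n+\lceil\log(8/\delta)\rceil\big).$$

By (3), the part of the integral (2) beyond $R$ satisfies

$$\frac1L\int_R^\infty|\Omega_y(r)|e^{-r/L}\,dr\ \le\ 2e^{-R/(2L)}\sum_{x\in\Omega}e^{-\|x-y\|/(2L)}\ \le\ 2^{n+2}Ie^{-R/(2L)}.$$

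By (6), $G(y)\ge2Ie^{-H}$. So this part is at most $(\delta/4)G(y)$.

The set $\Omega_y(r)$ can change only when $y_i+r$ or $y_i-r$ is an integer for some $i$. There are $O(nR)$ such values of $r$ in $[0,R]$. Hence the part of (2) up to $R$ is an explicit nonnegative linear combination of the sizes of $O(nR)$ windows, each of width at most $2R$.

We estimate each of these sizes to within $e^{\pm\delta/4}$, taking the median of $O(\log(nR/\delta))$ oracle calls. With probability at least $1-\delta$, this gives $\log G(y)$ with additive error at most $\delta$.

### 5.3 Completing the proof

The algorithm first uses linear programming to find a point $p\in P$, and outputs $0$ if there is none. By Lemma 10(i), $\Omega$ is nonempty if and only if $\Omega_p(q)$ is. A constant number of oracle calls decides this with error probability at most $1/16$, because a correct estimate is zero exactly when the window is empty. If the window is reported empty, the algorithm outputs $0$.

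Otherwise it computes the map $T$ of Theorem 5 for the polytope $K$, and applies Lemma 12 with

$$K'=T^{-1}K,\qquad D=4n^3,\qquad f(z)=C-\log G(Tz).$$

The hypotheses hold by (6) and Lemma 11, with $f_0(z)=\max\{0,C+V_0(Tz)\}$. The function $\gamma$ is evaluated by linear programming, and $f$ is evaluated as in Subsection 5.2. The algorithm multiplies the resulting estimate by $e^C|\det T|/I$.

By (5), the product estimates $|\Omega|$ to within $e^{\pm6\eta}$, with probability at least $13/16$. Since $8\eta\le\epsilon$, this leaves room to compute all exponentials and random choices to polynomially many bits.

The parameters $D$, $H$, $\eta^{-1}$ and $\delta^{-1}$ are bounded by polynomials in $n$, $\log\kappa$ and $\epsilon^{-1}$. Consequently

$$R=O\big(Ln\log(n\kappa/\epsilon)\big)=O\big(\kappa n^2\epsilon^{-1}\log^2(n\kappa/\epsilon)\big).$$

This gives the stated bounds on the oracle calls, and proves Theorem 9.

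## 6 Consequences

### 6.1 Binary and unary data

For a class $\mathcal{A}$ of integer matrices, let #IP($\mathcal{A}$) be the problem of computing $|\Omega(A,b,l,u)|$, where $A\in\mathcal{A}$ and all data are in binary. In the *unary* version, $l=0$ and $u$ is written in unary. We say that $\mathcal{A}$ has *small circuits* if $\kappa(A)$ is bounded on $\mathcal{A}$ by a polynomial in the number of columns.

**Corollary 13** *If $\mathcal{A}$ has small circuits, then #IP($\mathcal{A}$) is equivalent to its unary version. In particular, either both have an fpras or neither does.*

**Proof:** The window $\Omega(A,b,l',u')$ is a translate of $\Omega(A,b-Al',0,u'-l')$. So each oracle call in Theorem 9 is a unary instance of polynomial size with the same matrix. The other direction is immediate. $\square$

No closure property is required of $\mathcal{A}$. The corollary applies to the class of all totally unimodular matrices and to each of its subclasses. For example, it shows that any fpras for integer flows with unary capacities gives one for binary capacities.

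Splitting the range of a variable in half produces two instances with the same matrix. So #IP($\mathcal{A}$) is self-reducible, and an fpras also gives an almost uniform sampler [21].

### 6.2 Constant branch-width

A *branch decomposition* of $A$ is a tree of maximum degree three whose leaves are the columns of $A$. Each edge splits the columns into two sets, and the width of the edge is the dimension of the intersection of their spans. The *branch-width* of $A$ is the least possible value of the largest width of an edge. (This is one less than the usual branch-width of the column matroid.) When it is bounded by a constant, an optimal decomposition can be found in polynomial time [27].

**Corollary 14** *Suppose that $\mathcal{A}$ has small circuits, that its entries are bounded by a polynomial in the number of columns, and that its branch-width is bounded by a constant. Then #IP($\mathcal{A}$) has an fpras.*

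**Proof:** We count a window of width $W$ exactly, using the dynamic programming method of Cunningham and Geelen [10]. Let $k$ bound the branch-width, and let $a$ bound the absolute values of the entries.

Root a decomposition, and let $X$ be the set of columns below a node. In a solution, the partial sum $\sigma=\sum_{j\in X}x_jA_j$ lies in the span of $X$, while $b-\sigma$ lies in the span of the other columns. These conditions confine $\sigma$ to an affine space of dimension at most $k$. A point of that space is determined by some set of at most $k$ coordinates. Each coordinate of $\sigma$ lies in an interval of length at most $naW$, so there are at most $(naW+1)^k$ admissible values of $\sigma$.

For each admissible value we record the number of assignments to the variables of $X$ that produce it. The table at a node is obtained by combining all pairs of entries from the tables of its children. At the root we read off the entry for $b$. This takes polynomial time when $W$ is polynomial, and Theorem 9 completes the proof. $\square$

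Consider cell-bounded tables with $m$ rows, and list the cells column by column. Any initial segment of the list shares at most $m+1$ equations with the remainder. The matrix therefore has branch-width at most $m+1$, and it is totally unimodular. So Corollary 14 contains the approximation schemes for a constant number of rows in [7, 8, 9].

More generally, take any totally unimodular matrix of constant branch-width, and append a constant number $k$ of arbitrary rows with entries bounded by $a=poly(n)$. The branch-width remains constant, and expansion along the new rows bounds every subdeterminant by $(na)^k$. Thus there is an fpras for integer flows in a network of constant treewidth, subject to a constant number of further linear equations with polynomially bounded coefficients. All capacities and right-hand sides may be in binary.

### 6.3 Difference constraints

**Corollary 15** *Consider the problem of counting the vectors $x\in\mathbb{Z}^n$ that satisfy $l\le x\le u$ and a given list of constraints $x_i-x_j\le c_{ij}$, where all data are integers written in binary. This problem is equivalent to #BIS.*

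**Proof:** Adding a slack variable to each constraint gives a totally unimodular system, and finite bounds on the slacks follow from $l$ and $u$. A window of this system is again a system of difference constraints, in which each $x_i$ has a polynomial range.

We encode a window as in Guo and Jerrum [17]. Introduce a Boolean variable $\zeta_{i,t}$ for the statement $x_i\ge t$, treating it as a constant when the range of $x_i$ decides it. Impose the implications $\zeta_{i,t+1}\Rightarrow\zeta_{i,t}$. For each constraint $x_i-x_j\le c$, impose the implications $\zeta_{i,t}\Rightarrow\zeta_{j,t-c}$. The satisfying assignments correspond to the points of the window.

Counting the satisfying assignments of a system of implications and unit clauses reduces to #BIS [12]. By Theorem 9, so does our problem.

Conversely, take a bipartite graph, let every variable range over $\{0,1\}$, and impose $x_i\le x_j$ for each edge from a left vertex $i$ to a right vertex $j$. A solution corresponds to the independent set formed by the left vertices with value 1 and the right vertices with value 0. $\square$

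### 6.4 The condition on circuits

Small entries cannot take the place of small circuits.

**Proposition 16** *There is a class $\mathcal{A}$, with entries in $\{0,\pm1,\pm2\}$ and constant branch-width, whose unary counting problem can be solved exactly in polynomial time, but for which #IP($\mathcal{A}$) has no fpras unless NP = RP.*

**Proof:** We use the familiar encoding of SUBSET SUM by repeated doubling. Let the numbers be $a_1,\dots,a_m$, and let $a_{i1},\dots,a_{iB}$ be the bits of $a_i$, most significant first. For $1\le i\le m$ and $0\le j\le B$, take variables $s_{ij}\in\{0,1\}$ and $t_{ij},p_{ij}\in[0,\sum_ia_i]$. For $j\ge1$, impose

$$s_{ij}=s_{i,j-1},\qquad t_{ij}=2t_{i,j-1}+a_{ij}s_{ij},\qquad p_{ij}=p_{i,j-1}.$$

Also impose $t_{i0}=0$, $p_{10}=0$ and $p_{i+1,0}=p_{iB}+t_{iB}$, and require $p_{mB}+t_{mB}$ to equal the target.

These equations force $t_{iB}=a_is_{i0}$, so the solutions correspond to the subsets with the target sum. An fpras would therefore decide SUBSET SUM with bounded error.

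If the variables are ordered by $(i,j)$, each initial segment shares a bounded number of equations with the remainder. So the branch-width is constant, and the dynamic program of Corollary 14 solves the unary problem. $\square$

## 7 Tables with a constant number of layers

A *$d$-way table* is an array of nonnegative integers indexed by $[n_1]\times\cdots\times[n_d]$. A *slice* is the set of cells obtained by fixing one coordinate. The *one-way margins* are the sums of the entries over the slices.

**Theorem 17** *Fix $d$ and $k$. There is an fpras for the number of $d$-way tables with given one-way margins, written in binary, when $n_1$ and $n_2$ are arbitrary and $n_3,\dots,n_d\le k$.*

These tables are flows in a bipartite network, subject to a constant number of extra equations. In Subsection 7.1 we use Lemmas 7 and 8 to show that the extra equations can be replaced by exponential weights. In Subsection 7.2 we build the weights into the network, and in Subsection 7.3 we restore the equations. We need two further results.

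**Theorem 18 (OpenAI [25])** *There is an fpras for the number of integer flows in a directed multigraph with prescribed vertex balances and finite arc bounds, all written in binary. A flow can be sampled within variation distance $\delta$ of uniform in time polynomial in the input length and $\delta^{-1}$.*

**Theorem 19 (Alon and West [2])** *Suppose that a string contains an even number of beads of each of $t$ colours. Then it can be cut in at most $t$ places, and the pieces divided into two groups, so that each group has half the beads of every colour.*

We call the slices in the first two directions *rows* and *columns*, and all other slices *layers*. The row and column sums stay fixed throughout. Let $p=n_1\cdots n_d+1$. We may assume that the margins have the same total $N\ge1$ in every direction. Implicit constants depend only on $d$ and $k$.

Let $w$ be the prescribed vector of layer sums. After deleting the empty layers, every entry of $w$ is positive. Let $\Delta$ be the set of nonnegative integer vectors, indexed by the layers, that have total $N$ in each direction. For $v\in\Delta$, let $Z(v)\ge1$ be the number of tables with layer sums $v$. We wish to estimate $Z(w)$.

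In each of the directions $3,\dots,d$, choose a layer on which $w$ is largest and call it the *main* layer. Let $U$ be the set of the remaining layers.

### 7.1 Choosing the weights

**Lemma 20** *There is a vector $\theta\ge0$, equal to zero on the main layers, such that*

$$Z(v)\le p^{O(1)}Z(w)\,e^{\theta\cdot(v-w)}\qquad\text{for all }v\in\Delta.\tag{7}$$

**Proof:** **Step 1: We repair small errors in the margins.** Suppose that the margins of a table differ from the margins counted by $Z(v)$ by at most $e$ in total. While some slice has too large a sum, subtract 1 from a positive entry in that slice. This takes at most $e$ steps. Then, while the total is below $N$, choose a deficient slice in every direction and add 1 to the cell where they meet. This takes at most $2e$ steps, and ends at a table counted by $Z(v)$. Hence there are at most $(2p)^{3e}Z(v)$ tables whose margins have total error at most $e$.

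**Step 2: We halve a difference.** We cut alternating cycles in a few places, a device also used for matchings with budget constraints [15].

Let $Y$ be an integer array whose row and column sums are zero. Regard each cell as an edge joining its row to its column. The cells where $Y$ is odd form a bipartite multigraph with even degrees, so they split into cycles of even length. Give the cells of each cycle alternating signs. List them in one string, cycle by cycle, each cycle in its cyclic order.

Colour each cell by its sign and its last $d-2$ coordinates. There are $O(1)$ colours. Append one dummy bead for each colour that occurs an odd number of times, apply Theorem 19, and reverse the signs in one of the two groups. Let $\sigma$ be the resulting array of signs, with zeros where $Y$ is even.

Each colour contributes at most 1 in absolute value to a layer sum of $\sigma$. Two consecutive cells of a cycle cancel at their common row or column unless they lie in different groups. This happens at most twice as many times as there are cuts. So the margins of $\sigma$ have total absolute value $O(1)$.

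Put $h(Y)=(Y+\sigma)/2$, and put $h=0$ on all other arrays. The array $h(Y)$ is integral, and lies between $0$ and $Y$ in every cell. If $X$ and $X'$ are counted by $Z(v)$ and $Z(v')$, then $X+h(X'-X)$ and $X'-h(X'-X)$ are the nonnegative arrays $(X+X'\pm\sigma)/2$. By Lemma 7 and Step 1,

$$Z(v)Z(v')\le p^{O(1)}Z(v'')^2\tag{8}$$

whenever $v''\in\Delta$ is within distance 2 of $(v+v')/2$.

**Step 3: We take a supporting hyperplane.** For $z$ in the convex hull of $\Delta$, let $[z]\in\Delta$ be a point within distance 1 of $z$, with $[z]=z$ when $z\in\Delta$. By (8), the bounded function $-\log Z([z])$ satisfies the hypothesis of Lemma 8 with $a=O(\log p)$. The dimension is constant. So there is a concave function $\zeta$ on the hull with

$$\log Z(v)\le\zeta(v)\le\log Z(v)+O(\log p)\qquad\text{for }v\in\Delta.$$

The function $Z$ is invariant under permutations of the layers within a direction. After averaging, we may assume the same of $\zeta$.

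As $w$ is in the relative interior of the hull, there is a vector $\theta$ with $\zeta(v)\le\zeta(w)+\theta\cdot(v-w)$ for all $v$. This gives (7). Averaging again, we may assume that $\theta$ is invariant under those permutations that fix $w$.

Let $\ell\in U$, and let $\ell^*$ be the main layer in the same direction. Take $v$ to be $w$ with these two entries exchanged. Since $\zeta(v)=\zeta(w)$, we get $(\theta_\ell-\theta_{\ell^*})(w_{\ell^*}-w_\ell)\ge0$. Hence $\theta_\ell\ge\theta_{\ell^*}$, where the case $w_\ell=w_{\ell^*}$ follows from the invariance of $\theta$.

Finally, subtract $\theta_{\ell^*}$ from every entry of $\theta$ in that direction. This does not change $\theta\cdot(v-w)$. $\square$

We do not know $\theta$, but we can restrict it to a short list of candidates. Apply (7) to the vector $v$ that is supported on the main layers. This gives $\theta\cdot w\le\log Z(w)+O(\log p)$, and $\log Z(w)\le p\log(N+1)$. So the integers

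$$j_\ell=\lceil\theta_\ell w_\ell\rceil+1\qquad(\ell\in U)$$

lie between 1 and an explicit bound $J=O(p\log(N+1))$.

For any $j\in[J]^U$, write $|j|=\sum_\ell j_\ell$ and $E_j(v)=\sum_{\ell\in U}j_\ell v_\ell/w_\ell$. For the particular $j$ above, $1\le j_\ell-\theta_\ell w_\ell\le2$. A vector of $\Delta$ is determined by its entries on $U$, so (7) gives

$$e^{|j|}\sum_{v\in\Delta}Z(v)e^{-E_j(v)}\ \le\ p^{O(1)}Z(w)\prod_{\ell\in U}\sum_{t\ge0}e^{2-t/w_\ell}\ \le\ p^{O(1)}Z(w)\prod_{\ell\in U}w_\ell.\tag{9}$$

### 7.2 Building the network

Fix any $j\in[J]^U$, and let $s=|j|+2$. Let $X$ be a table with the prescribed row and column sums, and let $v(X)$ be its vector of layer sums. Writing $t_+=\max\{t,0\}$, define

$$\omega_j(X)=\prod_{\ell\in U}\ \prod_{c\in\ell}\Big(1-\frac{X_c}{sw_\ell}\Big)_+^{\,sj_\ell}.$$

We have $(1-t)_+\le e^{-t}$ for $t\ge0$, and $1-t\ge e^{-t(1+1/s)}$ for $0\le t\le1/s$. Hence

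$$\omega_j(X)\le e^{-E_j(v(X))}\quad\text{for every }X,\tag{10}$$

$$\omega_j(X)\ge e^{-|j|-1}\quad\text{if }v_\ell(X)\le w_\ell\text{ for all }\ell\in U.\tag{11}$$

These weights can be realized by an unweighted network. Join two vertices by a pair of opposite arcs, each with bounds $0$ and $B-1$. There are exactly $(B-x)_+$ ways to send a net flow $x\ge0$ through the pair.

Make each row a source and each column a sink, with the prescribed sums as balances. Represent the cell $c$ by a path from its row to its column. The path begins with one arc with bounds $0$ and $N$, whose flow is $X_c$. For each $\ell\in U$ that contains $c$, it continues with $sj_\ell$ pairs in series, each with $B=sw_\ell$.

The network has polynomial size. The number of its flows that induce $X$ is $\omega_j(X)$ times a known constant. By Theorem 18, we can therefore sample $X$ with probability nearly proportional to $\omega_j(X)$, and we have an fpras for

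$$W_j=e^{|j|}\sum_X\omega_j(X).$$

### 7.3 Restoring the layer sums

We estimate $W_j$ to within a factor of 2 for each of the polynomially many $j\in[J]^U$, with a small total failure probability. We keep the $j$ with the least estimate. By (9) and (10), it satisfies

$$W_j\le p^{O(1)}Z(w)\prod_{\ell\in U}w_\ell.\tag{12}$$

A sampled table is unlikely to have layer sums exactly $w$, since the $w_\ell$ may be exponentially large. We therefore associate many nearby tables with each table that we wish to count.

Let $X'$ be counted by $Z(w)$. For $\ell\in U$, let $c_\ell$ be the lexicographically first cell of $\ell$ with the largest entry. This entry is at least $w_\ell/p$. Put $T_\ell=\lceil w_\ell/(dp)\rceil$, and choose integers $t_\ell$ with $0\le t_\ell<T_\ell$. For each $\ell\in U$, move $t_\ell$ units from $c_\ell$ to the corresponding cell of the main layer in the same direction.

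Each move takes less than a fraction $1/d$ of the original entry, and a cell lies in fewer than $d$ layers. So the result is a nonnegative table $X$. It has the prescribed row and column sums, and $v_\ell(X)=w_\ell-t_\ell$ for $\ell\in U$.

Let $\nu(X)$ be the number of pairs $(X',t)$ that produce $X$. Then

$$\sum_X\nu(X)=Z(w)\prod_{\ell\in U}T_\ell.$$

The table $X$ determines $t$, and together with the cells $c_\ell$ it determines $X'$. So $\nu(X)\le p^{|U|}$, and $\nu(X)$ can be computed in polynomial time by trying all choices of these cells.

Now draw $X$ with probability proportional to $\omega_j(X)$, and put

$$\xi=\frac{e^{-|j|}\,\nu(X)}{\omega_j(X)}.$$

Every table with $\nu(X)>0$ satisfies the condition in (11). Hence all such tables have positive weight, and $0\le\xi\le e\,p^{|U|}$. By (12),

$$\mathbb{E}[\xi]=\frac{Z(w)\prod_\ell T_\ell}{W_j}\ \ge\ p^{-O(1)}.$$

It follows that $p^{O(1)}\epsilon^{-2}$ samples, each drawn with inverse-polynomial variation error, estimate $\mathbb{E}[\xi]$ to within $e^{\pm\epsilon/2}$ with probability at least $7/8$. We also estimate $W_j$ to within $e^{\pm\epsilon/2}$, with a small failure probability. Since $Z(w)=W_j\,\mathbb{E}[\xi]/\prod_\ell T_\ell$, this proves Theorem 17.
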